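# Sharp Landing-Time Bounds for a Multi-rotor with Rotor Lag on a Gently Moving Platform with Unknown Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We determine how long a multi-rotor needs to land on a platform with an unknown trajectory, as a function of the required accuracy. The rotors have first-order lag and bounded commands, and the tilt and angular rate are limited. Measurements are noise-free, and the vehicle is a point at contact. The platform acceleration minus the translational disturbance is fixed in advance and is small in the $C^r$ norm. For a miss distance $\delta_p$ and a touchdown speed $\delta_v$ in $(0,1]$, the optimal worst-case expected landing time has order $1/[\delta_p\delta_v(\delta_p+\delta_v^2)]$ if $1\le r<2$, order $1/[\delta_v(\delta_p+\delta_v^2)]$ if $2\le r<3$, and order one if $r\ge3$. The lower bounds hold for every causal controller, even against a ground vehicle on an infinitely smooth path. For $r<3$, the matching controllers are randomized and never make contact outside the tolerances, and no deterministic controller can guarantee an arbitrarily soft landing. The gain at $r=2$ is absent from the hover linearization: while the vehicle pitches, the area under its height profile moves the touchdown point. This effect also gives a deterministic low-speed landing with zero miss distance for $r\ge2$, which is impossible for $r<2$.*

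## 1 Introduction

Extended high-gain observers (EHGOs) [2] allow a controller to act almost as if it knew the disturbances on its plant. Boss and Srivastava [1] used an EHGO to land a hexrotor on a teleoperated ground vehicle, and showed that the observer must model the lag of the rotors. They bound the ultimate tracking error by a multiple of the observer time constant $\epsilon$. Their vehicle tracks the platform from above and descends once the horizontal error is below a threshold. We ask how far the touchdown accuracy can be improved when estimation is perfect and the control law is arbitrary, and how much time the improvement costs.

Landing on a moving platform has been addressed with optical flow [3], predictive control with prescribed timing [4, 5], and learned policies [6]. These works analyze or test particular controllers. A known smooth reference can be tracked in the practical sense, even through free fall, if the inputs are unbounded [7]. Controller-independent results come mainly from differential games. Pontryagin and Mishchenko [8] showed that, in linear games, an evader with a maneuverability advantage in two directions can avoid capture forever. Soft landing was posed as a game in [9]. For a searcher that cannot see its target, Gal [10] found the asymptotic expected capture time of mixed strategies. We know of no earlier result that gives the optimal landing time of a multi-rotor as a function of its tolerances.

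In contrast to tracking, landing requires a small error at only one instant, and the controller may choose that instant. We show that the cost of reaching it depends on the number $r$ of bounded derivatives of the platform acceleration and the disturbance. The observer model of [1] contains two cases. Its translational disturbance has one bounded derivative, which gives $r=1$. Its reference position has four, which gives $r=2$ in calm air. Table 1 lists our results for equal tolerances.

**Table 1.** Landing with $\delta_p=\delta_v=\delta$ under the assumptions of Section 2, for small forcing.

| Smoothness | Optimal expected time | Deterministic controllers |
|---|---|---|
| $1\le r<2$ | $\Theta(\delta^{-3})$ | Neither tolerance can be arbitrarily small |
| $2\le r<3$ | $\Theta(\delta^{-2})$ | Zero miss is possible, but not arbitrarily small speed |
| $r\ge3$ | $\Theta(1)$ | Zero miss at zero speed is possible |

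The paper makes three contributions. First, we prove a lower bound for all causal controllers of the nonlinear rigid-body model, with no logarithmic loss. The proof uses the freezing idea developed for densities of stochastic equations [11, 12]. We apply it at every dyadic scale, in a frame that follows the maneuver chosen by the controller.

Second, we construct a controller that attains this bound up to a constant, jointly in the two tolerances. Its terminal phase uses gains that grow as the time to go shrinks, as in prescribed-time control [13], although its commands stay bounded.

Third, we identify a nonlinear effect that changes the exponent. With rotor lag, the commands reach the horizontal position through the tilt only in the fifth derivative. During a pitching motion, the thrust reaches one horizontal coordinate in the fourth derivative. We prove that this removes exactly one factor of $\delta_p^{-1}$ when $2\le r<3$.

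Section 2 gives the model, Section 3 the controller, and Section 4 the bounds. Section 5 concludes, and the proofs are in the appendices. The work is theoretical, and no simulations or experiments are reported.

## 2 System Dynamics

### 2.1 Vehicle and Actuator Dynamics

We use the model of [1] without rotational disturbances, and with $e_z$ pointing upward:

$$
\ddot p=\frac{v_f}{m}Re_z-ge_z+\sigma,\qquad \dot R=R[\Omega]_\times,\qquad J\dot\Omega=\tau-\Omega\times J\Omega, \tag{1}
$$

$$
\begin{bmatrix}v_f\\ \tau\end{bmatrix}=C_TM\omega_s,\qquad \tau_m\dot\omega=\omega_{\rm des}-\omega,\qquad 0\le\omega_{{\rm des},i}\le\omega_{\max}. \tag{2}
$$

Here $p$ is the position, $R$ the attitude, $\Omega$ the angular velocity, and $\sigma$ the disturbance. The thrust $v_f$ and torque $\tau$ are produced by the rotor speeds $\omega_i$, whose squares form $\omega_s$. The first row of $M$ consists of ones, and $\tau_m>0$.

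**Assumption 1 (Hover Margin).** *The matrix $M$ has rank four, and there are rotor speeds $\bar\omega_i\in(0,\omega_{\max})$ that produce $v_f=mg$ and $\tau=0$.*

As in [1], the tilt and angular rate are restricted. For fixed $\bar\theta\in(0,\pi/2)$ and $\bar\Omega>0$, the flight envelope is

$$
e_z^\top Re_z\ge\cos\bar\theta,\qquad |\Omega|\le\bar\Omega. \tag{3}
$$

### 2.2 Platform Motion

Let $p_c$ be the center of a level platform. Write $\rho=p-p_c=(x,z)$, where $x\in\mathbb R^2$ is horizontal and $z$ is the height. The platform and the disturbance enter the relative motion through the forcing $w=\ddot p_c-\sigma=(w_H,w_z)$. Initially $\rho=(0,z_0)$ with $z_0>0$, $\dot\rho=0$, $R$ is the identity, $\Omega=0$, and $\omega=\bar\omega$.

**Assumption 2 (Forcing).** *For some $r\ge1$ and $\kappa>0$, the forcing belongs to the class $\mathcal W_r$ of $C^r$ functions that vanish for $t\le0$ and satisfy $\|w\|_{C^r}\le\kappa$. It is fixed in advance and does not react to the vehicle.*

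Throughout, $k=\lfloor r\rfloor$. The $C^r$ norm bounds the derivatives of orders $0,\dots,k$ and, for noninteger $r$, the Hölder seminorm of order $r-k$ of the $k$-th derivative.

### 2.3 The Landing Problem

**Definition 1 (Controller).** *A controller is a measurable map from a random seed and $w$ to a command satisfying (2), such that the command on $[0,t]$ depends only on the seed and on $w$ up to time $t$. It is admissible if (3) always holds until the first contact $z=0$. It is deterministic if it does not use the seed.*

Knowing the past of $w$ is equivalent to knowing the past of $\rho$ without noise, since (1) and (2) determine each from the other and the commands. Definition 1 therefore includes observer-based controllers with any gain or sampling rate.

Fix tolerances $\delta_p,\delta_v\in(0,1]$. The landing time $T_L$ is the time of first contact if $|x|\le\delta_p$ and $|\dot\rho|\le\delta_v$ at that time. Otherwise $T_L=\infty$. We study

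$$
T^*(\delta_p,\delta_v)=\inf_{\text{admissible controllers}}\ \sup_{w\in\mathcal W_r}\mathbb E\,T_L. \tag{4}
$$

The symbols $c$, $C$, $O(\cdot)$, and $\lesssim$ involve positive constants that never depend on the tolerances, the realization of $w$, or the seed.

### 2.4 Reduced Dynamics

Let $u=(v_f/m)\,e_z^\top Re_z$. Let the slope $h\in\mathbb R^2$ be the horizontal part of $Re_z$ divided by its vertical part. Then

$$
\ddot x=uh-w_H,\qquad \ddot z=u-g-w_z. \tag{5}
$$

**Lemma 1 (Available Inputs).** *There are constants $K\ge1$ and $\lambda_0>0$ with the following properties.*

*(i) Within the envelope (3), $u\ge0$, the functions $u$ and $\ddot h$ are Lipschitz, and $|u|,|\dot u|,|h|,|\dot h|,|\ddot h|,|h^{(3)}|\le K$.*

*(ii) Suppose that $u$ and $\ddot h$ are Lipschitz, that $u=g$ and $h=\dot h=\ddot h=0$ initially, and that $|u-g|,|\dot u|,|h|,|\dot h|,|\ddot h|,|h^{(3)}|\le\lambda_0$. Then $(u,h)$ is produced within (3) by commands that satisfy (2) and depend only on the current values of $u,\dot u,h,\dots,h^{(3)}$.*

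*Proof.* See Appendix A.

## 3 Control Design

In this section $k\in\{1,2\}$. The controller makes repeated attempts. In each, it picks a random horizontal offset, pitches steadily, and descends to a very small clearance. It touches down only if the errors at that moment are acceptable.

### 3.1 Steering with the Height Profile

We prescribe $z(t)$ by setting $u=g+w_z+\ddot z$. Then $\ddot x=(g+\ddot z)h+d$, where $d=w_zh-w_H$. The variables

$$
P=x-hz,\qquad V=\dot x-h\dot z+\dot hz \tag{6}
$$

equal $x$ and $\dot x$ when $z=\dot z=0$, and they satisfy

$$
\dot P=V-2\dot hz,\qquad \dot V=gh+\ddot hz+d. \tag{7}
$$

If $\dot h$ is constant, the height does not affect $V$. It shifts $P$ along $\dot h$ by an amount proportional to $\int z\,dt$.

### 3.2 Structure of an Attempt

The design has an amplitude $\lambda\le1$, an offset size $\mu\le\lambda$, and a forcing limit $\kappa_0\le\mu$. They are chosen sufficiently small in this order, independently of the tolerances. For a small constant $c_0$, put

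$$
\Delta=c_0\min\{\delta_p,\delta_v\},\qquad \eta=\lambda\Delta^3.
$$

Fix a smooth nonincreasing function $\varphi_0$ that equals one near $0$, is positive on $[0,1)$, and vanishes on $[1,\infty)$. The vehicle first keeps $h=0$ and moves to height $\eta+\lambda$ along $z=\eta+\lambda+(z_0-\eta-\lambda)\varphi_0(t/t_0)$. The constant $t_0$ is large enough that $|\ddot z|,|z^{(3)}|\le\lambda$. Attempts then follow one another, each on a local time interval $[-2,1]$.

*Approach, $-1\le t\le1$.* Let $e_1=(1,0)$ and set $h=\lambda(2+t)e_1$. Define the area $I$ and the free curve $y$ by

$$
\dot I=z-\eta,\qquad I(-1)=-\lambda,\qquad y=P+2\lambda Ie_1. \tag{8}
$$

By (7), $\dot y=V-2\lambda\eta e_1$ and $\ddot y=gh+d$. Hence

$$
y(t)=g\lambda\left(t^2+\frac{t^3}{6}\right)e_1+a+bt+q(t), \tag{9}
$$

where $\ddot q=d$ and $q(-1)=\dot q(-1)=0$. The offsets $a,b\in\mathbb R^2$ are determined by the state at $t=-1$. The function $q$ is determined by $w$, and $\|q\|_{C^{k+2}}\le C\kappa$. The height profile during the approach has no effect on $y$.

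*Set-up, $-2\le t\le-1$.* Set

$$
z=\eta+\lambda\bar z(t),\qquad h=\lambda\bar h(t)+\frac{\alpha_1\varphi_1(t)+\alpha_2\varphi_2(t)}{g+\ddot z}. \tag{10}
$$

The smooth functions in (10) are fixed as follows.

- The function $\bar z\ge0$ equals $-4t^3$ near $-1$. In the first attempt it is positive and equals one near $-2$. In later attempts it vanishes near $-2$.
- The function $\bar h$ equals $(2+t)e_1$ near $-1$. At $-2$, $\lambda\bar h$ matches the incoming $h,\dot h,\ddot h$.
- The functions $\varphi_1,\varphi_2$ are supported in $(-2,-1)$. Adding $\alpha_1\varphi_1+\alpha_2\varphi_2$ to $\ddot x$ adds $(\alpha_1,\alpha_2)$ to $(x,\dot x)(-1)$.

At $t=-2$ the controller draws a new vector $U$, uniform on $[-2\mu,2\mu]^4$. It chooses $\alpha_1,\alpha_2\in\mathbb R^2$ so that $(a,b)$ would equal $U$ if $d$ vanished during the set-up.

### 3.3 Terminal Guidance

The intended touchdown instant and the target area are

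$$
T=\operatorname*{argmin}_{[-1,1]}\Phi,\qquad \Phi=y_1+|y_2|,\qquad
I^*=\begin{cases}0,&k=1,\\ \Phi(T)/(2\lambda),&k=2.\end{cases} \tag{11}
$$

We use $\Phi$ because its minimum value can be predicted as accurately as $y$ itself, even where $y_2$ is nearly tangent to zero.

Both $T$ and $I^*$ depend on the future. At time $t$, the controller replaces $q$ on $[t,1]$ by its Taylor polynomial of degree $k+1$ at $t$. Applying (11) to the resulting curve gives estimates $\hat\Phi$, $\hat T$, and $\hat I^*$. Put $s=T-t$, $\hat s=\hat T-t$, and

$$
\xi=\left(\frac{I-I^*}{s^4},\ \frac{z-\eta}{s^3},\ \frac{\dot z}{s^2},\ \frac{\ddot z}{s}\right)^{\!\top},\qquad \xi^*=\lambda(-1,4,-12,24)^\top.
$$

Let $\hat\xi$ be the same vector with $\hat s,\hat I^*$ in place of $s,I^*$. Let $A$ be the $4\times4$ matrix with diagonal $(4,3,2,1)$, ones on the superdiagonal, and zeros elsewhere. Let $B=(0,0,0,1)^\top$. The pair is controllable, so we can fix $F$ with $A-BF$ Hurwitz. While $\hat s>0$, the height obeys

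$$
z^{(3)}=-24\lambda-F(\hat\xi-\xi^*). \tag{12}
$$

When $\hat s$ reaches zero, the controller tests whether $|x|\le\delta_p/2$ and $|\dot x|\le\delta_v/2$. If so, it lands along $z=\eta\,\varphi_0((t-T)/\Delta)$. If not, it holds $z=\eta$ until $t=1$ and begins a new attempt.

## 4 Landing Time Analysis

The bounds are expressed through

$$
\Pi_1=\delta_p\delta_v(\delta_p+\delta_v^2),\qquad \Pi_2=\delta_v(\delta_p+\delta_v^2). \tag{13}
$$

Assumptions 1 and 2 are in force throughout.

### 4.1 Performance of the Proposed Controller

**Lemma 2 (Terminal Guidance).** *For suitable $\lambda,\mu,\kappa_0,c_0$ and all $\kappa\le\kappa_0$, the controller is well defined and admissible, and it makes contact only within the tolerances. In every attempt, $|T|\le1/4$, $T$ is the first zero of $\hat s$, and $z>\eta$ on $[-1,T)$. At time $T$, we have $z=\eta$, $\dot z=\ddot z=0$, and*

$$
x=\big(\Phi(T)-2\lambda I^*-|y_2(T)|,\ y_2(T)\big)+\eta h,\qquad \dot x=\dot y(T)+\lambda\eta e_1. \tag{14}
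$$

*Given the earlier attempts, $(a,b)$ has a density that is at least $c$ on $[-\mu,\mu]^4$.*

*Proof.* See Appendix B.

**Lemma 3 (Touchdown State).** *In the setting of Lemma 2, let $T_0$ minimize $y_1$, and put $P_0=y_2(T_0)$ and $V_0=\dot y_2(T_0)$. Then $|y_2(T)|\le|P_0|$ and $|\dot y(T)|\le4|V_0|$. There is also a constant $c_1>0$ such that $y_2(T)=0$ whenever $|V_0|\le1$ and $|P_0|\le c_1V_0^2$.*

*Proof.* See Appendix C.

**Theorem 1 (Upper Bound).** *Let $1\le r<3$ and $\kappa\le\kappa_0$. For every $w\in\mathcal W_r$, the controller of Section 3 never makes contact outside the tolerances, and*

$$
\mathbb P(T_L>t_0+3n)\le(1-c\,\Pi_k)^n,\qquad n=1,2,\dots
$$

*Proof.* See Appendix D.

### 4.2 A Lower Bound for All Controllers

The next theorem needs no smallness of $\kappa$, although its constant depends on $\kappa$.

**Theorem 2 (Lower Bound).** *Let $1\le r<3$ and $\kappa>0$. There is a constant $C$ such that, for all $\delta_p,\delta_v\in(0,1]$, some random forcing in $\mathcal W_r$ has the following properties.*

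*(i) It is generated with $\sigma=0$ by a platform that follows a $C^\infty$ path in a bounded horizontal disk.*

*(ii) Every admissible controller satisfies $\mathbb P(T_L\le t)\le Ct\,\Pi_k$ for all $t\ge0$.*

*(iii) If $C\,\Pi_k<1$, every admissible deterministic controller has $T_L=\infty$ for some realization.*

*Proof.* See Appendix F, which uses the probability estimate of Appendix E.

**Remark 1.** For fixed tolerances, the paths in Theorem 2 have uniformly bounded derivatives of every order. They therefore have the six derivatives that [1] requires of the reference. By (iii), once the rotor limits and (3) are enforced, the $O(\epsilon)$ tracking bound of [1] cannot yield a landing guarantee whose tolerance vanishes uniformly over such paths. We do not compute $C$, so this does not conflict with the centimeter-level landings observed in [1].

### 4.3 Exact Landing and the Optimal Time

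**Theorem 3 (Deterministic Landing).** *There are $\kappa_0,C>0$ such that the following holds for $\kappa\le\kappa_0$. If $r\ge2$, an admissible deterministic controller makes first contact by time $C$ with $x=0$, $\dot z=0$, and $|\dot x|\le C\sqrt\kappa$, for every $w\in\mathcal W_r$. If $r\ge3$, it can also achieve $\dot x=0$.*

*Proof.* See Appendix G.

The case $r\ge3$ is the usual differential flatness construction [14] and is included for completeness. Theorem 2(iii) shows that both smoothness thresholds are sharp. For $r<2$, $\Pi_1$ becomes small with $\delta_p$ alone. For $r<3$, $\Pi_k$ becomes small with $\delta_v$ alone.

**Corollary 1 (Optimal Landing Time).** *Fix $r\ge1$ and $0<\kappa\le\kappa_0$. Uniformly over $\delta_p,\delta_v\in(0,1]$,*

$$
T^*(\delta_p,\delta_v)=
\begin{cases}
\Theta(1/\Pi_1),&1\le r<2,\\
\Theta(1/\Pi_2),&2\le r<3,\\
\Theta(1),&r\ge3.
\end{cases}
$$

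*Proof.* Theorems 1 and 3 give the upper bounds. For $r<3$, Theorem 2(ii) gives $T_L>1/(2C\Pi_k)$ with probability at least $1/2$. The resulting bound on the mean holds for at least one realization of $w$. For $r\ge3$, take $w=0$, so that contact takes at least the free-fall time. ∎

**Remark 2.** In the hover linearization, $uh$ in (5) is replaced by $gh$. For that model, with the bounds of Lemma 1(i), Theorem 2 holds with $\Pi_1$ for every $r<3$ (see the end of Appendix F). The linearization thus predicts $\delta^{-3}$ in the range where the true order is $\delta^{-2}$.

## 5 Conclusions and Future Directions

We found the order of the optimal expected landing time of a multi-rotor with rotor lag, jointly in the two tolerances, for small forcing of any smoothness $r\ge1$. The order changes at exactly $r=2$ and $r=3$. Below $r=3$, a better observer cannot remove the accuracy limit of deterministic control, while random attempts remove it at a polynomial cost in time.

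The lower bound remains valid with noisy or sampled measurements, since the noise can be included in the seed. The upper bounds are idealized. They use exact measurements, point contact, and a clearance that is cubic in the smaller tolerance. Finding the optimal time under sensor noise, and its dependence on $\kappa$ and $\tau_m$, are natural next steps.

## Appendix A: Proof of Lemma 1 (Available Inputs)

(i) The rotor speeds stay in $[0,\omega_{\max}]$, and $|\dot\omega_i|\le\omega_{\max}/\tau_m$. Hence $v_f\ge0$, and $v_f$, $\tau$, and their first derivatives are bounded. Since $|\Omega|\le\bar\Omega$, Euler's equation and its derivative bound $\dot\Omega$ and $\ddot\Omega$. Thus $R$ has three bounded derivatives. The tilt limit keeps the denominator of $h$ away from zero.

(ii) Let $R$ be the shortest rotation taking $e_z$ to $(h,1)/\sqrt{1+|h|^2}$, and let $v_f=mu\sqrt{1+|h|^2}$. Then $\Omega$ and $\tau$ are smooth functions of $(h,\dot h,\ddot h)$ that vanish at the origin. With $M^\dagger$ a right inverse of $M$, set

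$$
\omega_s=\bar\omega_s+C_T^{-1}M^\dagger\begin{bmatrix}v_f-mg\\ \tau\end{bmatrix},\qquad \omega_{\rm des}=\omega+\tau_m\dot\omega.
$$

Both $\omega$ and $\omega_{\rm des}$ are within $O(\lambda_0)$ of $\bar\omega$. For small $\lambda_0$, (2) and (3) hold. ∎

## Appendix B: Proof of Lemma 2 (Terminal Guidance)

Here $C_0$ denotes constants that depend only on $g$, $F$, and the fixed shape functions. The constants $C$ may also depend on $\lambda$ and $z_0$, but not on $\mu$ or $\kappa$.

*Set-up.* We show by induction that every attempt begins with $|x|,|\dot x|\le C_0\lambda$. The initial transfer moves $(x,\dot x)$ by $O(\kappa)$, so this holds for the first attempt.

By (6), (8), and (9), $(a,b)$ is an invertible affine function of $(x,\dot x)(-1)$. Its linear part is fixed, and its constant part is at most $C_0\lambda$. Hence $|\alpha_i|\le C_0\lambda$, and $h,\dots,h^{(3)},\ddot z,z^{(3)}$ are bounded by $C_0\lambda$ during the set-up.

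For fixed $w$, the term $d$ is affine in $U$ with coefficients $O(\kappa)$. Thus $(a,b)$ equals $U$ plus an affine function of $U$ with coefficients $O(\kappa)$. For small $\kappa_0$, it lies in $[-3\mu,3\mu]^4$ and is uniform on a parallelepiped containing $[-\mu,\mu]^4$. This gives the density bound.

*Prediction.* For small $\kappa_0$, the second derivatives of $y_1$ and $y_1\pm y_2$ lie in $[g\lambda/2,4g\lambda]$. Since $\Phi=\max(y_1+y_2,\,y_1-y_2)$, it is strongly convex:

$$
\Phi(t')\ge\Phi(T)+\frac{g\lambda}{4}(t'-T)^2. \tag{15}
$$

The same holds for $\hat\Phi$ at $\hat T$. Both $\Phi$ and $y_1$ are within $C\mu$ of $g\lambda(t^2+t^3/6)$. Therefore $|\Phi(T)|\le C\mu$ and $|T|,|T_0|\le C\sqrt\mu\le1/4$, where $T_0$ minimizes $y_1$.

For $t\le T$, Taylor's theorem gives $|\hat\Phi-\Phi|(t')\le C\kappa\,(t'-t)_+^{k+2}$. Adding (15) at $t'=\hat T$ to its counterpart for $\hat\Phi$ at $t'=T$ yields

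$$
(\hat s-s)^2\le C\kappa\max\{s,\hat s\}^{k+2}\le C\kappa\max\{s,\hat s\}^2.
$$

The two minimum values differ by at most $C\kappa\max\{s,\hat s\}^{k+2}$. For small $\kappa_0$ we conclude that

$$
|\hat s-s|\le C\sqrt\kappa\,s,\qquad |\hat I^*-I^*|\le C\kappa s^4, \tag{16}
$$

where the second bound is trivial for $k=1$. Thus $T$ is the first zero of $\hat s$. The estimates are continuous in $t$, so the linear equation (12) has a unique solution on $[-1,T)$.

*Guidance.* In the time variable $\vartheta=-\ln s$, we have $d\xi/d\vartheta=A\xi+Bz^{(3)}$. Since $A\xi^*=24\lambda B$,

$$
\frac{d}{d\vartheta}(\xi-\xi^*)=(A-BF)(\xi-\xi^*)-BF(\hat\xi-\xi).
$$

By (16), $|\hat\xi-\xi|\le C\sqrt\kappa\,(1+|\xi|)$. At $t=-1$, we have $(I,z-\eta,\dot z,\ddot z)^\top=\xi^*$ and $s=1+T$, so $|\xi-\xi^*|\le C\sqrt\mu$.

As long as $|\xi-\xi^*|\le\lambda$, variation of constants gives $|\xi-\xi^*|\le C(\sqrt\mu+\sqrt\kappa)\le\lambda/2$. The bound therefore persists on $[-1,T)$. It follows that $z-\eta\ge3\lambda s^3$ and $|\ddot z|,|z^{(3)}|\le C_0\lambda$. It also follows that $(I,z,\dot z,\ddot z)\to(I^*,\eta,0,0)$ as $t\to T$. Substituting in (6) and (8) gives (14).

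*End of the attempt.* If the test succeeds, the descent lasts $\Delta$ and has $|\ddot z|,|z^{(3)}|\le C_0\lambda$. It ends with $\dot z=0$. Since $\ddot x$ is bounded, $x$ and $\dot x$ change by at most $C\Delta$. For small $c_0$, contact is within the tolerances.

If the test fails, then $z=\eta$ and $I=I^*$ at $t=1$. By (8) and (9), $|x|,|\dot x|\le C_0\lambda$ there, with a constant that does not depend on the state at the start of the attempt. This completes the induction.

Finally, $|u-g|,|\dot u|\le\kappa+C_0\lambda$ throughout. For small $\lambda$, Lemma 1(ii) applies. ∎

## Appendix C: Proof of Lemma 3 (Touchdown State)

The inequalities $\Phi(T)\le\Phi(T_0)$ and $y_1(T)\ge y_1(T_0)$ give $|y_2(T)|\le|P_0|$.

Since $T$ is an interior minimizer, $|\dot y_1(T)|\le|\dot y_2(T)|$. Also $|\dot y_1(T)|\ge(g\lambda/2)|T-T_0|$ and $|\ddot y_2|\le C\kappa$. For small $\kappa_0$,

$$
|\dot y_2(T)-V_0|\le C\kappa|T-T_0|\le\tfrac12|\dot y_2(T)|.
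$$

Hence $|\dot y_2(T)|\le2|V_0|$ and $|\dot y(T)|\le4|V_0|$.

Let $c_1=\min\{1/4,\,1/(16g\lambda)\}$, and suppose that $|V_0|\le1$ and $|P_0|\le c_1V_0^2$. On the interval $|t-T_0|\le2c_1|V_0|$, we have $|\dot y_2-V_0|\le|V_0|/2$. So $y_2$ has a zero $t_1$ in this interval, and

$$
|\dot y_1(t_1)|\le8g\lambda c_1|V_0|\le|V_0|/2\le|\dot y_2(t_1)|.
$$

The one-sided derivatives of $\Phi$ at $t_1$ are $\dot y_1\pm|\dot y_2|$, and zero lies between them. By convexity, $T=t_1$. ∎

## Appendix D: Proof of Theorem 1 (Upper Bound)

Fix $w$ and the earlier attempts. This fixes $q$. By Lemma 2, it suffices to find a set of offsets in $[-\mu,\mu]^4$, of volume at least $c\,\Pi_k$, on which the test succeeds.

Fix $b_1$ with $|b_1|\le\mu/5$. This determines $T_0$. The map

$$
(a_2,b_2)\mapsto(P_0,V_0)=\big(a_2+b_2T_0+q_2(T_0),\ b_2+\dot q_2(T_0)\big)
$$

preserves area. For small $\kappa_0$, the image of $[-\mu/5,\mu/5]^2$ contains $[-\mu/20,\mu/20]^2$. With $c_2=\min\{c_1,\mu/20\}$, consider the set

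$$
|V_0|\le c_2\delta_v,\qquad |P_0|\le c_2\max\{\delta_p,V_0^2\}.
$$

Its area is at least $c(\delta_p\delta_v+\delta_v^3)=c\,\Pi_2$. On this set, Lemma 3 gives $|y_2(T)|\le c_2\delta_p$ and $|\dot y(T)|\le4c_2\delta_v$. None of these quantities depends on $a_1$.

If $k=2$, then $\Phi(T)=2\lambda I^*$. By (14), the test succeeds for every $a_1$, provided $c_0$ is small.

If $k=1$, then (14) shows that it suffices to have also $|\Phi(T)|\le c_2\delta_p$. The difference $\Phi(T)-a_1$ does not depend on $a_1$. Its size is at most $|b_1|+|a_2|+|b_2|+C\kappa\le4\mu/5$. The extra condition therefore holds on an interval of values $a_1\in[-\mu,\mu]$ of length $2c_2\delta_p$.

Integrating over $b_1$ gives the required volume in both cases. Each attempt lasts at most three time units, and the theorem follows. ∎

## Appendix E: Small-Ball Probability under Adapted Corrections

The following lemma says that corrections which are small relative to the noise still to come can raise a hitting probability only by a constant factor. Put $s_j=3\cdot2^{-j}$.

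**Lemma 4 (Adapted Corrections).** *Let $(\mathcal G_j)$ be a filtration, and let $0\le n\le n'$. For $n\le j\le n'$, let $Y_j$ and $Z_j$ be random vectors with at most four coordinates. Suppose that $Y_j$ is $\mathcal G_j$-measurable, and that $Z_j$ is $\mathcal G_{j+1}$-measurable and independent of $\mathcal G_j$. Let $D_j=\operatorname{diag}(s_j^{m_i})$ with $1\le m_i\le5$. Suppose that $D_j^{-1}Z_j$ has an $L$-Lipschitz density supported in the ball of radius $L$.*

*For $\gamma>0$ and $\delta_i>0$, let $\mathcal B$ be the event that, for every coordinate $i$,*

$$
|(Y_{j+1}-Y_j-Z_j)_i|\le Ls_j^\gamma(s_j^{m_i}+\delta_i)\quad(n\le j<n'),\qquad |(Y_{n'})_i|\le L(s_{n'}^{m_i}+\delta_i).
$$

*Then, with $C$ depending only on $L$ and $\gamma$,*

$$
\mathbb P(\mathcal B\mid\mathcal G_n)\le C\prod_i\frac{s_{n'}^{m_i}+\delta_i}{s_n^{m_i}+\delta_i}.
$$

*Proof.* A coordinate with $\delta_i\ge s_n^{m_i}$ contributes a factor of at least $1/2$. We discard such coordinates, since marginals satisfy the same hypotheses with a larger $L$. It then suffices to prove the bound with $\det D_n$ as the denominator.

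Let $E_j$ be $Y_{j+1}-Y_j-Z_j$ with coordinate $i$ clipped to $[-Ls_j^{\gamma+m_i},Ls_j^{\gamma+m_i}]$. Define

$$
X_j=Y_n+\sum_{l=n}^{j-1}E_l+\sum_{l=n}^{n'}Z_l.
$$

On $\mathcal B$, clipping removes at most $Ls_j^\gamma\delta_i$ from coordinate $i$ at step $j$. Hence $|(X_{n'})_i|\le C(s_{n'}^{m_i}+\delta_i)$ on $\mathcal B$.

Let $f_j$ be the density of $X_j$ given $\mathcal G_n$, and let $M_j$ be its essential supremum. Because of the summand $Z_n$, we have $M_n\le C/\det D_n$. It remains to show that $M_{n'}\le CM_n$.

For $j<n'$, write $X_j=W+S$ with $S=Z_{j+1}+\dots+Z_{n'}$. Then $X_{j+1}=W+E_j+S$. The vectors $W$ and $E_j$ are $\mathcal G_{j+1}$-measurable, and $S$ is independent of $\mathcal G_{j+1}$. The density $f$ of $D_j^{-1}S$ is $C$-Lipschitz because of the summand $Z_{j+1}$. It is supported in a ball of radius $C$ because the scales decrease geometrically. We have

$$
f_{j+1}(v)-f_j(v)=\frac{\mathbb E\big[f(D_j^{-1}(v-W-E_j))-f(D_j^{-1}(v-W))\mid\mathcal G_n\big]}{\det D_j}.
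$$

The difference inside the expectation is at most $Cs_j^\gamma$. It vanishes unless $|D_j^{-1}(v-W)|\le C$, in which case $|D_j^{-1}(v-X_j)|\le C$. This last event has conditional probability at most $CM_j\det D_j$.

Thus $M_{j+1}\le(1+Cs_j^\gamma)M_j$. The product of these factors is bounded. ∎

## Appendix F: Proof of Theorem 2 (Lower Bound)

### F.1 The Platform Path

Fix $\beta\in(r,k+1)$, and put $\gamma=(k+1-\beta)/2$. Let $\psi(t)=\exp(-1/[t(3-t)])$ on $(0,3)$, and let $\psi=0$ elsewhere. Let $\zeta_{j,l}\in\mathbb R^2$ be independent, with a common smooth rotation-invariant density supported in the unit disk. Take $\sigma=0$ and $p_c=(\chi,0)$, where

$$
\chi=\sum_{j=j_0}^{j_1}\chi_j,\qquad \chi_j(t)=2^{-j(\beta+2)}\sum_{l\ge0}\zeta_{j,l}\,\psi(2^jt-l). \tag{17}
$$

At each time, at most three terms of $\chi_j$ are nonzero. Hence $\|\ddot\chi_j\|_{C^r}\le C2^{-j(\beta-r)}$. Choose $j_0$, independently of the tolerances, so large that $w\in\mathcal W_r$ and that $s_*=s_{j_0}$ satisfies

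$$
s_*\le1,\qquad gs_*^2<2z_0,\qquad Ks_*^\gamma\le\tfrac12.
$$

Let $j_1>j_0$ be the first index with $s_{j_1}\le\min\{\delta_p,\delta_v\}$. Statement (i) holds. Since $\ddot z\ge-g$, there is no contact before time $s_*$.

### F.2 Prediction at Each Scale

Fix $T\ge s_*$ and a constant $C_1$. Let $\mathcal A_T$ be the event that there is no contact before $T$ and

$$
|x(T)|\le C_1\delta_p,\qquad |\dot\rho(T)|\le C_1\delta_v,\qquad |z(T)|\le C_1\min\{\delta_p,\delta_v\}.
$$

Put $t_j=T-s_j$. Let $\mathcal G_j$ be generated by the seed and all the $\zeta_{i,l}$, except those with $i\ge j$ and $0<2^iT-l<3$. The excluded terms of (17) vanish up to time $t_j$, so the flight up to $t_j$ is $\mathcal G_j$-measurable. We will prove that

$$
\mathbb P(\mathcal A_T\mid\mathcal G_{j_0})\lesssim\delta_p^{3-k}\delta_v^2. \tag{18}
$$

Let $Z_j=-(\chi_j(T),\dot\chi_j(T))\in\mathbb R^4$. Superscripts $P$ and $V$ denote the first and second pairs of coordinates. The vector $Z_j$ is $\mathcal G_{j+1}$-measurable and independent of $\mathcal G_j$. Its law is invariant under a common rotation of the two pairs.

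Two terms of $\chi_j(T)$ have arguments $t'\in[1/2,3/2)$ and $t'+1$. Since $\psi'/\psi$ is strictly decreasing, the matrix with columns $(\psi,\psi')(t')$ and $(\psi,\psi')(t'+1)$ is invertible, uniformly in $t'$. Hence $Z_j$ satisfies the density hypothesis of Lemma 4, with exponent $\beta+2$ on $Z_j^P$ and $\beta+1$ on $Z_j^V$.

The absolute horizontal position $X=x+\chi$ satisfies $\ddot X=uh$. Define

$$
Q=\big(X-hz,\ \dot X-h\dot z+\dot hz\big)(T),
$$

so that $(P,V)(T)=Q+\sum_jZ_j$ by (6).

We predict $Q$ at time $t_j$ as follows. Freeze $u$ at $u(t_j)$, replace $h$ by its quadratic Taylor polynomial $\hat h$ at $t_j$, and integrate from the true state to obtain $\hat X,\hat z$. Let $Q_j$ be the expression for $Q$ evaluated with $\hat X,\hat z,\hat h$, and let $\nu_j=|\dot h(t_j)|$. If contact occurs before $t_j$, put $Q_j=0$ and $\nu_j=0$. Both are $\mathcal G_j$-measurable.

The following estimates hold on $\mathcal A_T$. Write $\tilde X=X-\hat X$, $\tilde z=z-\hat z$, and $\tilde u=u-u(t_j)$. Then $\ddot{\tilde X}=\tilde u\hat h+u(h-\hat h)$ and $\ddot{\tilde z}=\tilde u$. On $[t_j,T]$, Lemma 1(i) gives

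$$
|\tilde u|\lesssim s_j,\qquad |h-\hat h|\lesssim s_j^3,\qquad |\dot h-\dot{\hat h}|\lesssim s_j^2.
$$

Therefore

$$
\begin{aligned}
(\tilde X-\hat h\tilde z)(T)&=\int_{t_j}^T(T-t)\big[\tilde u\,(\hat h(t)-\hat h(T))+u(h-\hat h)\big]dt\\
&=\theta_j\dot h(t_j)+O(s_j^5),
\end{aligned}
$$

where $\theta_j=-\int_{t_j}^T(T-t)^2\tilde u\,dt$ is a scalar of size $O(s_j^4)$. Similarly,

$$
\begin{aligned}
(\dot{\tilde X}-\hat h\dot{\tilde z}+\dot{\hat h}\tilde z)(T)&=\int_{t_j}^T\big[\tilde u\,\big(\hat h(t)-\hat h(T)+(T-t)\dot{\hat h}(T)\big)+u(h-\hat h)\big]dt\\
&=O(s_j^4).
\end{aligned}
$$

The remaining terms of $Q-Q_j$ are $-(h-\hat h)z$ in the first pair and $-(h-\hat h)\dot z+(\dot h-\dot{\hat h})z$ in the second, evaluated at $T$. On $\mathcal A_T$ they are $O(s_j\delta_p)$ and $O(s_j\delta_v)$.

Put $\ell_j^P=s_j^{\beta+2}+\delta_p$ and $\ell_j^V=s_j^{\beta+1}+\delta_v$. Since $\gamma\le\min\{1,3-\beta\}$, we obtain

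$$
(Q-Q_j)^P=\theta_j\dot h(t_j)+O(s_j^\gamma\ell_j^P),\qquad (Q-Q_j)^V=O(s_j^\gamma\ell_j^V). \tag{19}
$$

Now let $Y_j=Q_j+\sum_{i<j}Z_i$, which is $\mathcal G_j$-measurable. Its increments satisfy $Y_{j+1}-Y_j-Z_j=Q_{j+1}-Q_j$. Using (19) and $|\dot h(t_{j+1})-\dot h(t_j)|\le Ks_j$, we get

$$
(Q_{j+1}-Q_j)^P=(\theta_j-\theta_{j+1})\dot h(t_j)+O(s_j^\gamma\ell_j^P),\qquad (Q_{j+1}-Q_j)^V=O(s_j^\gamma\ell_j^V). \tag{20}
$$

Also $Y_j=(P,V)(T)-(Q-Q_j)-\sum_{i\ge j}Z_i$, while $|P(T)|\lesssim\delta_p$ and $|V(T)|\lesssim\delta_v$. Hence

$$
|Y_j^P|\lesssim\nu_js_j^4+\ell_j^P,\qquad |Y_j^V|\lesssim\ell_j^V. \tag{21}
$$

In particular, $|Y_{j_1}^P|\lesssim\delta_p$ and $|Y_{j_1}^V|\lesssim\delta_v$.

### F.3 Proof of (18)

Call an index $j$ *slow* if $\nu_js_j^4\le Ks_j^\gamma\ell_j^P$. At a slow index, (20) gives the increment bound of Lemma 4 in all four coordinates.

*Case $k=1$.* Here $s_j^4=s_j^{2\gamma}s_j^{\beta+2}$, so every index is slow. Lemma 4 on $[j_0,j_1]$ gives the bound $C\delta_p^2\delta_v^2$.

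*Case $k=2$.* Here $\beta+2=5-2\gamma$. An index is therefore slow if $\nu_j<s_j^{1-\gamma}$ or $s_j<\delta_p$. Let $N$ be the first $j\in[j_0,j_1)$ with $\nu_j\ge s_j^{1-\gamma}$ and $s_j\ge\delta_p$. Put $N=j_1$ if there is none.

On $\mathcal A_T\cap\{N=n\}$, all indices before $n$ are slow. Moreover, $|Y_n^P|\lesssim\ell_n^P$. For $n>j_0$ this follows from (21) and $\nu_n\le\nu_{n-1}+Ks_{n-1}$. For $n=j_0$ it follows from $\ell_{j_0}^P\gtrsim1$. Thus Lemma 4 on $[j_0,n]$ gives an event $\mathcal B_n\in\mathcal G_n$ that contains $\mathcal A_T\cap\{N=n\}$ and satisfies

$$
\mathbb P(\mathcal B_n\mid\mathcal G_{j_0})\lesssim(\ell_n^P)^2(\ell_n^V)^2. \tag{22}
$$

For $n=j_1$, the right side is $O(\delta_p^2\delta_v^2)$.

Suppose that $n<j_1$. On $\mathcal A_T\cap\{N=n\}$ and for $j\ge n$,

$$
|\dot h(t_j)-\dot h(t_n)|\le Ks_n\le\nu_n/2.
$$

So $\nu_n/2\le\nu_j\le3\nu_n/2$, and $\nu_j\ge s_j^{1-\gamma}/2$. Let $O_j$ be the planar rotation taking $\dot h(t_j)$ to $\nu_je_1$, and let $O_j$ be the identity if $\nu_j=0$. On the same event,

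$$
|O_{j+1}-O_j|\lesssim s_j/\nu_j\lesssim s_j^\gamma.
$$

Let $O_j$ act on both pairs of coordinates, and put $\bar Y_j=O_jY_j$ and $\bar Z_j=O_jZ_j$. Because $O_j$ is $\mathcal G_j$-measurable, rotation invariance shows that $\bar Z_j$ is independent of $\mathcal G_j$ and has the law of $Z_j$. We have

$$
\bar Y_{j+1}-\bar Y_j-\bar Z_j=O_j(Q_{j+1}-Q_j)+(O_{j+1}-O_j)Y_{j+1}.
$$

Discard the first coordinate. This removes the term along $\dot h(t_j)$ in (20). By (21), the last term is

$$
O\big((s_j/\nu_j)\,\nu_{j+1}s_j^4+s_j^\gamma\ell_j^P\big)=O(s_j^\gamma\ell_j^P)
$$

in the first pair, and $O(s_j^\gamma\ell_j^V)$ in the second. Lemma 4 now applies on $[n,j_1]$ to the three remaining coordinates. It gives an event $\mathcal B_n'$ that contains $\mathcal A_T\cap\{N=n\}$ and satisfies

$$
\mathbb P(\mathcal B_n'\mid\mathcal G_n)\lesssim\frac{\delta_p}{\ell_n^P}\left(\frac{\delta_v}{\ell_n^V}\right)^2.
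$$

Combining this with (22) gives

$$
\mathbb P(\mathcal A_T\cap\{N=n\}\mid\mathcal G_{j_0})\lesssim\ell_n^P\,\delta_p\delta_v^2.
$$

Only indices with $s_n\ge\delta_p$ occur, and for these $\ell_n^P\le2s_n$. Summing over $n$ proves (18).

### F.4 From a Fixed Time to the Landing Time

Let $\mathcal H_n=\{ns_*\le T_L<(n+1)s_*\}$, so that $\mathcal H_0$ is empty. Let $\mathcal F_n$ be generated by the seed and the $\zeta_{j,l}$ with $l2^{-j}<ns_*$. Then $\mathcal H_n\in\mathcal F_{n+1}$. For any $T\ge ns_*$, $\mathcal F_{n-1}$ is contained in the corresponding $\mathcal G_{j_0}$.

Cover the $n$-th interval by a grid that starts at $ns_*$ and has spacing $\Delta_g=\min\{\delta_v,\delta_p/\delta_v\}$. On $\mathcal H_n$, let $T$ be the last grid point not after $T_L$. Since $\ddot\rho$ is bounded,

$$
|\dot\rho(T)|\lesssim\delta_v,\qquad |\rho(T)-\rho(T_L)|\lesssim\delta_v\Delta_g=\min\{\delta_v^2,\delta_p\}.
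$$

Thus $\mathcal A_T$ occurs, for a suitable $C_1$. The number of grid points is $O(1/\Delta_g)$, and $1/\Delta_g\le(\delta_p+\delta_v^2)/(\delta_p\delta_v)$. By (18),

$$
\mathbb P(\mathcal H_n\mid\mathcal F_{n-1})\le\varepsilon:=C\,\Pi_k,\qquad n\ge1. \tag{23}
$$

Summing over $1\le n\le t/s_*$ proves (ii).

For (iii), take a deterministic controller and suppose that $\varepsilon<1/4$. Each $\mathcal F_n$ is generated by finitely many coefficients, and conditioning means fixing them and integrating over the others. The proof of (23) applies to every value of the fixed coefficients in the unit disk.

Let $\pi_n=\mathbb P(\mathcal H_n\mid\mathcal F_n)$, so that $\pi_0=0$. Suppose that the coefficients of $\mathcal F_n$ have been chosen with $\pi_n\le1/2$. By (23) and Markov's inequality, $\mathbb P(\pi_{n+1}>1/2\mid\mathcal F_n)\le2\varepsilon<1/2$. The next coefficients can therefore be chosen so that $\mathcal H_n$ does not occur and $\pi_{n+1}\le1/2$. Induction gives a realization with $T_L=\infty$. Enlarging $C$ gives (iii) as stated. ∎

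For the linearized model of Remark 2, use $Q=(X,\dot X)(T)$ and $\ddot X=gh$. Then (19) and (20) hold with $\theta_j=0$, and (21) holds without the term $\nu_js_j^4$. The argument of the case $k=1$ then applies for every $r<3$.

## Appendix G: Proof of Theorem 3 (Deterministic Landing)

Let $r\ge2$. Run the first attempt of Section 3 with $k=2$ and $\eta=0$. Replace the random vector $U$ by the fixed offsets $a=0$ and $b=(0,C_2\sqrt\kappa)$. Since $\bar z>0$ in the first attempt, the estimates of Appendix B show that first contact occurs at $T$, with $\dot z=0$.

The actual offsets differ from the chosen ones by $O(\kappa)$. Hence $\dot y_1(0)=O(\kappa)$, and strong convexity gives $T_0=O(\kappa)$. Provided that $C_2\sqrt\kappa\le\mu$, we obtain

$$
P_0=O(\kappa),\qquad V_0=C_2\sqrt\kappa+O(\kappa),
$$

with constants independent of $C_2$. Choose $C_2$ large and then $\kappa_0$ small, so that $|P_0|\le c_1V_0^2$ and $|V_0|\le1$. Lemma 3 and (14) give $x(T)=0$ and $|\dot x(T)|\le C\sqrt\kappa$.

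Let $r\ge3$. Prescribe $z=z_0\varphi_0(t/t_1)$, and set $u=g+w_z+\ddot z$ and $h=w_H/u$. For a large constant $t_1$ and small $\kappa_0$, Lemma 1(ii) applies. By (5), $x\equiv0$. First contact occurs at $t_1$ with $\dot\rho=0$. ∎
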